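# Sharp Asymptotic Bounds on the Spikes of Nussbaum-Gain Resilient Consensus Controllers Under Deception Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the choice of Nussbaum function can reduce transient spikes in a backstepping consensus design for uncertain second-order agents. An attacker multiplies one effective control coefficient by a weight of fixed unknown sign and magnitude in $[1/\kappa,1]$. The intensity $\kappa$ is unknown, and there is no uniform limit on the rate of the weight. We give a dead-zone design that achieves practical consensus with every $\mathcal N$-function, and study its worst-case spike as $\kappa\to\infty$ for a sufficiently large fixed initial error. For every $\mathcal N$-function, the spike is at least $\kappa^{2-o(1)}$ along an unbounded sequence of $\kappa$. An explicit doubly exponential function attains this bound, including the second-order term of the exponent. The exponents $p$ for constant attacks and $q$ for time-varying attacks obey the exact trade-off $q\ge 1+p+1/(4p)$ for $p\le 1/2$. The functions $e^{a(\nu^2+b)^c}\sin(\omega\nu)$, proposed by Yu, Wang and Yan to reduce spikes, give worst-case spikes $\exp(\Theta((\ln\kappa)^{2c/(2c-1)}))$. Within this family, slower growth is therefore asymptotically worse. Under actuator attacks, the two lower bounds on spike size also hold for the second backstepping error of their unmodified controller.

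## I. Introduction

A deception attack on a multiagent system (MAS) can rescale the measurements and commands of an agent and reverse their signs. The local controller then faces a time-varying control coefficient whose direction and range are both unknown. Resilient consensus under such attacks is studied in [1], [2].

The usual tool for an unknown direction is a Nussbaum gain [3], which tries the two signs in turn with increasing strength. Time-varying coefficients require the stronger conditions developed in [4]–[6]. Following [1], we work with the class called $\mathcal N$-functions. Each trial of the wrong sign can produce a spike, and several works reshape the function to improve the transient. A saturated amplitude is used in [7]. Yu, Wang and Yan [1] certify a broad family $e^{f(\nu)}\sin(\omega\nu)$. They recommend replacing $f=a\nu^2$ by the slower $f=a(\nu^2+b)^c$, $1/2<c<1$, and support this by simulation.

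These works establish stability conditions, but they do not determine how small the spikes can be made. Exact minimax peaks are known for a discrete-time scalar plant with unknown drift [8]. Other architectures control the output transient by different means [9], [10]. To our knowledge, no lower bound covering all $\mathcal N$-functions has been given, and no $\mathcal N$-function has been proved optimal against time-varying attacks of unknown range.

We address this question for the model of [1]. The attack has a fixed sign, attenuates one channel by a factor of at most $\kappa$, and has no uniform rate limit. The spike results are asymptotic in $\kappa$ and assume a sufficiently large fixed initial error. The contributions are as follows.

1. We give a dead-zone backstepping design that achieves practical consensus with bounded signals for every $\mathcal N$-function. A modification is needed because the boundedness claim of [1] fails under a constant disturbance (Remark 2).
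2. For this design, the optimal worst-case spike exponent is $2$, with sharp correction $-1/(2(\log_2\ln\kappa)^2)$. An explicit member of the family certified in [1] attains it.
3. We find the exact trade-off between constant and time-varying attacks for this design. The functions recommended in [1] lie at one extreme: their spikes are subpolynomial under constant attacks and superpolynomial under time-varying ones.
4. The lower bounds on spike size extend to a general Nussbaum step with nonlinear damping, provided the positive and negative areas of $\mathcal N$ grow superlinearly. This covers the second step of the unmodified controller of [1].

The key observation is that, in logarithmic coordinates, an $\mathcal N$-function is a strategy for finding a target on a line. The recurrence behind the exponent $2$ is the one behind the classical competitive ratio $9$ of that search problem [11]. The schedule $\sqrt k\,2^k$ and the inverse-square-logarithmic correction come from López-Ortiz and Schuierer [12]; see also [13]. What is new here is the reduction of the closed-loop problem to search, the trade-off, and the resulting spike laws. All search estimates that we use are proved below.

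Section II states the problem, and Section III gives the controller. Section IV contains the lower bounds and the optimal functions. Section V compares examples, and Section VI concludes.

*Notations:* $\|\cdot\|$ is the Euclidean norm. A sign $\sigma\in\{+,-\}$ is identified with $\pm1$. We write $f\sim g$ when $f/g\to1$.

## II. Problem Formulation

### A. System Model

As in [1], there are $N\ge2$ agents
$$
\begin{aligned}
\dot x_{i,1}&=\psi_{i,1}^T(x_{i,1})\vartheta_{i,1}+g_{i,1}(t)x_{i,2}+o_{i,1}(t),\\
\dot x_{i,2}&=\psi_{i,2}^T(x_i)\vartheta_{i,2}+g_{i,2}(t)\check u_i+o_{i,2}(t),\qquad y_i=x_{i,1}.
\end{aligned}\tag{1}
$$
The functions $\psi_{i,r}$ are smooth and known. The constants $\vartheta_{i,r}$ and the piecewise continuous signals $g_{i,r},o_{i,r}$ are unknown.

### B. Network Topology

The agents communicate over a strongly connected directed graph. Agent $i$ receives data from the set $\mathbf N_i$.

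### C. Attack Behavior

The controller receives $\check x_{i,1}=\varrho_o(t)x_{i,1}$ and $\check x_{i,2}=\varrho_{si}(t)x_{i,2}$. The actuator receives $\check u_i=\varrho_{ai}(t)u_i$. We omit the index $i$ when only one agent is involved. Then
$$
\dot{\check x}_1=\mu_1\check x_2+\Gamma_1,\qquad \dot{\check x}_2=\mu_2u+\Gamma_2,\tag{2}
$$
where $\mu_1=g_1\varrho_o/\varrho_s$, $\mu_2=g_2\varrho_s\varrho_a$, and
$$
\Gamma_1=\varrho_o(\psi_1^T\vartheta_1+o_1)+\frac{\dot\varrho_o}{\varrho_o}\check x_1,\qquad
\Gamma_2=\varrho_s(\psi_2^T\vartheta_2+o_2)+\frac{\dot\varrho_s}{\varrho_s}\check x_2 .
$$

### D. Control Objective

All signals must remain bounded, and the consensus errors must enter a tunable residual set in finite time. Subject to this, we seek the Nussbaum function with the smallest spikes.

**Assumption 1.** Each $g_{i,r}$ has constant sign, is bounded, and is bounded away from zero.

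**Assumption 2.** Each $o_{i,r}$ is bounded.

**Assumption 3.** Each attack weight has constant sign, is bounded, and is bounded away from zero. The sensor weights are $C^1$ with bounded derivatives. The actuator weights are piecewise continuous.

The controller knows none of these signs or bounds. The next lemma is a form of [1, Lemma 2].

**Lemma 1.** There are known smooth functions $\varphi_1(\check x_1)\ge1$ and $\varphi_2(\check x_1,\check x_2)\ge1$, and unknown constants $\xi_r$, with $|\Gamma_r|\le\xi_r\varphi_r$. The constant $\xi_1$ is independent of $\varrho_s,\varrho_a$, and $\xi_2$ is independent of $\varrho_a$.

*Proof:* Write $x$ for the argument of $\psi_r$ and $\check x$ for its measurement. Put $\bar\psi(R)=\max_{\|x\|\le R}\|\psi_r(x)\|$, and choose a smooth $\varphi_r\ge1+\|\check x\|+\bar\psi(\|\check x\|^2)$. For a constant $K$ determined by the sensor weights involved,
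$$\|x\|\le K\|\check x\|\le\max\{K^2,\|\check x\|^2\}.$$
Hence $\|\psi_r(x)\|\le(1+\bar\psi(K^2))\varphi_r$. The other terms of $\Gamma_r$ are bounded by multiples of $1+\|\check x\|$. ∎

For a continuous function $\mathcal N$ and $w\ge0$, define
$$
A_\sigma(w)=1+\int_0^w\max\{\sigma\mathcal N(\nu),0\}\,d\nu,\qquad X(w)=\ln\frac{A_+(w)}{A_-(w)} .
$$

**Definition 1** (equivalent to [1, Definition 1] on $w\ge0$). A $C^1$ function $\mathcal N$ is an *$\mathcal N$-function* if $\liminf_{w\to\infty}(w+A_{-\sigma}(w))/A_\sigma(w)=0$ for both signs $\sigma$.

In particular,
$$
\limsup_{w\to\infty}\sigma X(w)=\infty\quad\text{and}\quad A_\sigma(w)\to\infty,\qquad\sigma=\pm .\tag{3}
$$

To measure spikes, fix an agent $i$. Let the attacker choose one weight $\eta$ as in Table I, so that $\mu_r=m(t)\eta(t)$. All other data, including the initial conditions and the other weights, stay fixed.

**Table I. The two attack scenarios**

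| Scenario | Step $r$ | $\eta$ | $m$ | Monitored signal $Y$ |
|---|---|---|---|---|
| Sensor | 1 | $1/\varrho_{si}$ | $g_{i,1}\varrho_o$ | $\max_j\lvert y_i-y_j\rvert$ |
| Actuator | 2 | $\varrho_{ai}$ | $g_{i,2}\varrho_{si}$ | $\lvert x_{i,2}\rvert$ |

Fix constants with $0<\underline m\le|m(t)|\le\bar m$ and $\underline m\le1$.

**Definition 2.** For $\kappa\ge1$, the *worst-case spike* $M(\kappa)$ is the supremum of $1+Y(t)$ over all $t\ge0$ and all attacks that satisfy Assumption 3 and $1/\kappa\le|\eta|\le1$. The *constant-attack spike* $M^c(\kappa)$ is the same supremum over the two attacks $\eta\equiv\pm1/\kappa$. Their exponents are
$$
q=\limsup_{\kappa\to\infty}\frac{\ln M(\kappa)}{\ln\kappa},\qquad p=\limsup_{\kappa\to\infty}\frac{\ln M^c(\kappa)}{\ln\kappa}.
$$

**Remark 1.** In [1], the actuator weight has no rate limit, and the rate limit on the sensor weights is an arbitrary unknown constant. Accordingly, each sensor attack in Definition 2 has a bounded derivative, but no common bound is imposed.

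## III. Design of Distributed Adaptive Resilient Controllers

### A. Finite-time Distributed Reference Systems

We retain the reference systems
$$
\dot s_i=-k_0|\varpi_i|^\alpha\operatorname{sign}(\varpi_i),\qquad\varpi_i=\sum_{j\in\mathbf N_i}(s_i-s_j),\tag{4}
$$
with $k_0>0$ and $0<\alpha<1$. By [1, Theorem 1], on a strongly connected graph all $s_i$ equal a common constant after a finite time $T_0$. We fix a solution of (4). It is bounded, is unaffected by the attacks, and satisfies $|\dot s_i|\le\bar s$ for some $\bar s$.

### B. Distributed Resilient Controllers

Choose an accuracy $\epsilon>0$ and put $\delta=\epsilon/2$. Define
$$
z_1=\check x_1-s,\quad z_2=\check x_2-\upsilon_1,\quad d_r=\operatorname{sign}(z_r)\max\{|z_r|-\delta,0\},\quad V_r=\tfrac12d_r^2 .
$$
The dead zone is the device used in $\lambda$-tracking [14]. The control input is $u=\upsilon_2$, where for $r=1,2$,
$$
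\upsilon_r=\mathcal N(F_r)(1+F_r)^2\Phi_rz_r,\qquad \dot F_r=(1+F_r)^2\Phi_rz_rd_r,\qquad F_r(0)=0 .\tag{5}
$$
We take $\Phi_1=\varphi_1$. Then $\upsilon_1$ and $\dot F_1$ are known functions of $(\check x_1,s,F_1)$. Let $\Phi_2$ be any locally Lipschitz function of $(\check x_1,\check x_2,s,F_1)$ with
$$
\Phi_2\ge\varphi_2+|z_1|+\|\nabla\upsilon_1\|\,(\varphi_1+|\check x_2|+\dot F_1).\tag{6}
$$
The closed loop has a unique maximal solution. Since $z_rd_r\ge\max\{\delta|d_r|,d_r^2\}$, along this solution
$$
\dot F_r\ge2V_r,\qquad\int_0^t\Phi_r|d_r|\,d\tau\le\frac1\delta\int_0^t\frac{\dot F_r}{(1+F_r)^2}\,d\tau\le\frac1\delta .\tag{7}
$$
Let $\bar\mu_1$ be an upper bound for $|\mu_1|$.

*Step 1:* By (2) and (5),
$$\dot V_1=\mu_1\mathcal N(F_1)\dot F_1+d_1(\mu_1z_2+\Gamma_1-\dot s).$$
We have $|z_2|\le\delta+|d_2|$ and $|d_1|\le\Phi_2$. So the last term is at most
$$\bar\mu_1\Phi_2|d_2|+(\bar\mu_1\delta+\xi_1+\bar s)\Phi_1|d_1|$$
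in absolute value.

*Step 2:* Likewise,
$$\dot V_2=\mu_2\mathcal N(F_2)\dot F_2+d_2(\Gamma_2-\dot\upsilon_1).$$
By (6), $|\Gamma_2-\dot\upsilon_1|\le(1+\bar\mu_1+\xi_1+\xi_2+\bar s)\Phi_2$.

Integrating and using (7) gives the two-sided estimate
$$
\Big|V_r(t)-V_r(0)-\int_0^t\mu_r\mathcal N(F_r)\dot F_r\,d\tau\Big|\le\theta_r,\qquad r=1,2,\tag{8}
$$
where
$$\theta_1=\frac{\bar\mu_1(1+\delta)+\xi_1+\bar s}{\delta},\qquad\theta_2=\frac{1+\bar\mu_1+\xi_1+\xi_2+\bar s}{\delta}.$$

### C. Stability Analysis

**Theorem 1.** Under Assumptions 1–3, the controllers (4)–(6) with any $\mathcal N$-function have the following properties.

(i) The solution exists on $[0,\infty)$, and all closed-loop signals are bounded.

(ii) After a finite time, $|y_i-y_j|\le2\epsilon/\inf_t|\varrho_o(t)|$ for all $i,j$.

(iii) The bounds on $z_1,F_1,\dot F_1,\upsilon_1$ are independent of $\varrho_a$ and $\dot\varrho_s$.

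*Proof:* Let $\sigma=-\operatorname{sign}\mu_r$ and $0<\underline\mu\le|\mu_r|\le\bar\mu$. Since $F_r$ is nondecreasing, (8) gives
$$
0\le V_r\le V_r(0)+\theta_r+\underline\mu+\bar\mu A_{-\sigma}(F_r)-\underline\mu A_\sigma(F_r).\tag{9}
$$
By (3), the right side is negative at some value $w$ of $F_r$. Hence $F_r<w$ throughout, and $V_r$ is bounded. For $r=1$ these bounds involve neither $\varrho_a$ nor $\dot\varrho_s$, which proves (iii). The case $r=2$ then bounds $\check x_2$, $x_2$ and $u$, which proves (i).

By (7), $d_1$ is integrable. It is uniformly continuous by (i), so $d_1\to0$. Thus eventually $|z_1|\le\epsilon$ for every agent. For $t\ge T_0$ we have $y_i-y_j=(z_{i1}-z_{j1})/\varrho_o$, and (ii) follows. ∎

**Remark 2.** The controller in [1, Table I] has no dead zone, and the boundedness claim in [1, Theorem 2(i)] fails as stated. Take all $\psi_{i,r}=0$, all coefficients and weights equal to $1$, $o_{i,1}=0$ and $o_{i,2}=1$. Suppose all its signals were bounded. Its update law satisfies $\dot F_{i2}\ge c_{i2}z_{i2}^2$, so $z_{i2}\to0$ by Barbalat's lemma. Its input is a bounded multiple of $z_{i2}$, so $u_i\to0$. Then $\dot x_{i,2}\to1$, a contradiction. We therefore use neither that theorem nor [1, Lemma 3], on which it rests. A related limitation of Nussbaum lemmas on infinite horizons is discussed in [15].

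## IV. The Limits of Nussbaum Functions

In Sections IV-A to IV-C, Assumptions 1–3 hold, the controller is (4)–(6), and either scenario of Table I is fixed. We write $V,F,\theta$ for $V_r,F_r,\theta_r$. Since $|\eta|\le1$, both $\theta$ and $V(0)$ can be taken independent of $\eta$ and $\kappa$. We assume
$$
V(0)\ge\theta+2.\tag{10}
$$
This holds whenever $|x_{i,r}(0)|$ is large enough, with the other initial values fixed.

### A. Reduction to a Search on the Line

Let $E(\ell)$ be the supremum of $\ln(1+V(t))$ over all times and all attacks in the definition of $M(e^\ell)$. Define $E^c(\ell)$ in the same way for constant attacks. Then
$$
E(\ell)=2\ln M(e^\ell)+O(1),\qquad E^c(\ell)=2\ln M^c(e^\ell)+O(1).\tag{11}
$$
Indeed, in the sensor scenario $y_i=(z_1+s)/\varrho_o$, and the other outputs are bounded and independent of $\eta$. In the actuator scenario $x_2=(z_2+\upsilon_1)/\varrho_s$, and Theorem 1(iii) bounds $\upsilon_1$ independently of $\eta$.

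For $\ell\ge0$, define
$$
W_\sigma(\ell)=\inf\{w\ge0:\sigma X(w)>\ell\},\qquad H(\ell)=\max_{\sigma=\pm}\ln A_{-\sigma}(W_\sigma(\ell)).
$$
These quantities are finite by (3), and $\sigma X(W_\sigma(\ell))=\ell$.

One may view $X$ as the position of a searcher who has travelled $\ln A_+$ to the right and $\ln A_-$ to the left. Then $H(\ell)$ is the worst-case distance travelled in the wrong direction before passing a target at distance $\ell$. It depends only on $\mathcal N$.

**Lemma 2.** There is a constant $C>0$ such that the following hold for all $\ell\ge0$.

(a) $E(\ell)\le H(\ell+C)+C$ and $H(\ell)\le E(\ell+C)+C$.

(b) $E^c(\ln A_\sigma(w)+C)\ge-\sigma X(w)-2C$ for all $w\ge0$ and both signs $\sigma$.

(c) If $\sigma X(w_\sigma)\ge C$ and $\ln A_\sigma(w_\sigma)\ge\ell+C$ for both signs, then
$$E^c(\ell)\le C+\max_\sigma\max\{0,\ \ln A_{-\sigma}(w_\sigma)-\ell\}.$$

*Proof:* Put $B=V(0)+\theta+1$ and $e^C=4(1+B+\bar m)/\underline m$. For a given attack, let $\sigma=-\operatorname{sign}(m\eta)$. The attacker can realize either value of $\sigma$.

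*Upper bounds.* If $\eta_-\le|\eta|\le\eta_+\le1$, then (9) gives
$$
0\le V\le B+\bar m\eta_+A_{-\sigma}(F)-\underline m\eta_-A_\sigma(F).\tag{12}
$$
Take $\eta_-=e^{-\ell}$ and $\eta_+=1$. At $F=W_\sigma(\ell+C)$, the right side is at most $(B+\bar m-\underline me^C)A_{-\sigma}(F)<0$. So $F$ stays below this value, and
$$1+V\le(1+B+\bar m)e^{H(\ell+C)}.$$
This proves the first inequality in (a).

For (c), take $\eta_-=\eta_+=e^{-\ell}$. At $F=w_\sigma$, the right side of (12) is at most
$$B-e^{-\ell}A_\sigma(w_\sigma)(\underline m-\bar me^{-C})\le B+\bar m-\underline me^C<0.$$
Hence $F<w_\sigma$ and $V\le B+\bar me^{-\ell}A_{-\sigma}(w_\sigma)$, which proves (c).

*The time-varying attack.* Fix $\sigma$, and put $w=W_\sigma(\ell)$ and $\kappa=e^{\ell+C}$. Let $h_0(\nu)=1/\kappa$ if $\nu\in[0,w]$ and $\sigma\mathcal N(\nu)>0$, and let $h_0(\nu)=1$ otherwise. Mollification gives a smooth $h:\mathbb R\to[1/\kappa,1]$, equal to $1$ outside a compact set, with
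$$\bar m\int_0^w|h-h_0|\,|\mathcal N|\,d\nu\le1.$$
Use the attack
$$
\eta(t)=-\sigma\operatorname{sign}(m)\,h(F(t)).\tag{13}
$$
It weakens the feedback while the controller tries the correct sign, and restores it while the controller tries the wrong sign.

This attack is admissible. With (13) inserted, the closed loop is still locally Lipschitz in $(x,F_1,F_2)$. On its maximal interval, the proof of Theorem 1(iii) bounds $\dot F_1$ without using $\dot\varrho_s$. In the sensor scenario, $\varrho_s=\pm1/h(F_1)$ is therefore $C^1$ with bounded derivative. In both scenarios the rest of the proof of Theorem 1(i) applies, so the solution is global. By uniqueness, the resulting time signal $\eta(t)$ produces the same solution when applied in open loop.

On $[0,w]$ we have $A_\sigma\le e^\ell A_{-\sigma}$. While $F\le w$, (8) and (10) give
$$
V\ge V(0)-\theta-1+\underline m\,(A_{-\sigma}(F)-1)-\frac{\bar m}{\kappa}A_\sigma(F)\ge\frac{\underline m}2A_{-\sigma}(F).\tag{14}
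$$
Thus $\dot F\ge\underline m$ by (7), and $F$ reaches $w$ in finite time. At that time, (14) yields $E(\ell+C)\ge\ln A_{-\sigma}(w)-C$. Maximizing over $\sigma$ completes (a).

*The constant attack.* Given $w$ and $\sigma$, put $\kappa=e^CA_\sigma(w)$ and $\eta\equiv-\sigma\operatorname{sign}(m)/\kappa$. While $F\le w$,
$$
V\ge2+\frac{\underline m}{\kappa}(A_{-\sigma}(F)-1)-\bar me^{-C}\ge\frac12+\frac{\underline m}{\kappa}A_{-\sigma}(F).
$$
Again $F$ reaches $w$. At that time $V\ge\underline me^{-C}e^{-\sigma X(w)}$, which proves (b). ∎

An arbitrary $\mathcal N$-function may oscillate irregularly. The next lemma selects the oscillations that matter.

**Lemma 3.** Put $\sigma_k=(-1)^k$. There are points $w_0<w_1<\cdots$ such that $\ell_k=\sigma_kX(w_k)$ is positive, $\ell_k\to\infty$, and $\sigma_kX\le\ell_k$ on $[0,w_{k+1}]$. With $D_k=\ln A_{\sigma_k}(w_k)\ge\ell_k$, for $k\ge1$,
$$
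\ell_k\le D_k-D_{k-1},\qquad D_{k+1}\le H(\ell_k),\qquad\ell_k\le E^c(D_k-\ell_k+C)+2C.\tag{15}
$$

*Proof:* Let $R_\sigma(w)=\max_{[0,w]}\sigma X$. By (3), there is $\tau_0$ with $X(\tau_0)=R_+(\tau_0)\ge1$ and $R_-(\tau_0)\ge1$. Recursively, let $\tau_{k+1}$ be the first point after $\tau_k$ at which $\sigma_{k+1}X=R_{\sigma_{k+1}}(\tau_k)$. Then $R_{\sigma_{k+1}}$ is constant on $[\tau_k,\tau_{k+1}]$, and its value is attained at $\tau_{k+1}$.

Let $w_k$ maximize $\sigma_kX$ on $[\tau_k,\tau_{k+1}]$. Then $w_k<\tau_{k+1}$ and
$$\ell_k=R_{\sigma_k}(\tau_{k+1})=R_{\sigma_k}(\tau_{k+2}),$$
so $\sigma_kX\le\ell_k$ on $[0,w_{k+1}]$. The continuous function $X$ changes by at least $2$ between consecutive $\tau_k$. Hence $\tau_k\to\infty$, and $\ell_k\to\infty$ by (3).

The first inequality in (15) follows from
$$D_k-\ell_k=\ln A_{\sigma_{k-1}}(w_k)\ge D_{k-1}.$$
The second follows from $w_{k+1}\le W_{\sigma_k}(\ell_k)$. The third is Lemma 2(b) with $w=w_k$ and $\sigma=-\sigma_k$. ∎

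### B. Lower Bounds for Every $\mathcal N$-Function

**Theorem 2.** Consider (1) with the controllers (4)–(6), under Assumptions 1–3 and (10). In either scenario, every $\mathcal N$-function has the following properties.

(i) For every $\gamma>1/2$, there are arbitrarily large $\kappa$ with
$$M(\kappa)>\kappa^{\,2-\gamma/(\log_2\ln\kappa)^2}.$$
In particular, $q\ge2$.

(ii) If $0<p\le1/2$, then
$$q\ge1+p+\frac1{4p}.$$
If $p=0$, then $q=\infty$.

(iii) Let $0<\beta<1$ and $G>0$. If $\limsup_{\kappa\to\infty}\ln M^c(\kappa)/(\ln\kappa)^\beta\le G$, then
$$\liminf_{\kappa\to\infty}\frac{\ln M(\kappa)}{(\ln\kappa)^{1/\beta}}\ge\frac12(2G)^{-1/\beta}.$$

*Proof:* Put $\lambda_k=D_{k+1}/D_k>1$. The first inequality in (15) reads
$$
\ell_k/D_k\le1-1/\lambda_{k-1}.\tag{16}
$$

(i) Suppose the claim fails. By (11) and the second inequality of Lemma 2(a), there is $\gamma_1>1$ with
$$H(\ell)\le\ell\Big(4-\frac{\gamma_1}{(\log_2\ell)^2}\Big)$$
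for all large $\ell$. By (15) and (16), for large $k$,
$$
\lambda_k\le\Big(4-\frac{\gamma_1}{(\log_2\ell_k)^2}\Big)\Big(1-\frac1{\lambda_{k-1}}\Big).\tag{17}
$$
For $\lambda\ge1$ we have $4(1-1/\lambda)\le\lambda$, with equality only at $\lambda=2$. Thus $\lambda_k$ is eventually strictly decreasing, and its limit is $2$. Consequently $\log_2\ell_k\le\log_2D_k\sim k$.

Write $\lambda_k=2(1+v_k)$, so that $v_k$ eventually decreases strictly to $0$. Fix $\gamma_2\in(1,\gamma_1)$. Since $1-1/\lambda_{k-1}\ge1/2$ for large $k$, (17) gives
$$
v_k\le\frac{v_{k-1}}{1+v_{k-1}}-\frac{\gamma_2}{4k^2}.\tag{18}
$$
In particular $1/v_k\ge1+1/v_{k-1}$, so $v=\liminf kv_k$ lies in $[0,1]$. Summing (18) over the indices larger than $k$ gives
$$
v_k\ge\sum_{j\ge k}\frac{v_j^2}{1+v_j}+\frac{\gamma_2}4\sum_{j>k}\frac1{j^2}.
$$
Multiply by $k$ and take lower limits. This yields $v\ge v^2+\gamma_2/4$, which contradicts $v-v^2\le1/4$.

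(ii) The case $p=1/2$ follows from (i). Suppose $p<1/2$ and $q<\infty$. Choose $P\in(2p,1)$ and $Q>2q$. Both $\ell_k$ and $D_k-\ell_k\ge D_{k-1}$ tend to infinity. So (11), (15) and Lemma 2(a) give, for large $k$,
$$D_{k+1}\le Q\ell_k,\qquad\ell_k\le P(D_k-\ell_k).$$
Together with (16), these show that $\lambda=\limsup\lambda_k$ satisfies
$$
\lambda\le\frac{QP}{1+P},\qquad\lambda\le Q\Big(1-\frac1\lambda\Big).
$$
The second inequality forces $\lambda>1$. If $\lambda\ge1+P$, the first gives $Q\ge(1+P)^2/P$. If $\lambda<1+P$, the second gives the same bound, because $\lambda^2/(\lambda-1)$ decreases on $(1,2]$.

Now let $P\downarrow2p$ and $Q\downarrow2q$. For $p>0$ this is the claim. For $p=0$ it contradicts $q<\infty$.

(iii) Fix $G'>G$ and put $y=\ln A_-(W_+(\ell))\le H(\ell)$. By (3), $y\to\infty$ as $\ell\to\infty$. Apply Lemma 2(b) with $\sigma=-$ and $w=W_+(\ell)$. For large $\ell$,
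$$\ell-2C\le E^c(y+C)\le2G'(y+C)^\beta .$$
Hence $H(\ell)\ge\big((\ell-2C)/(2G')\big)^{1/\beta}-C$. Apply Lemma 2(a) and (11), and let $G'\downarrow G$. ∎

### C. Optimal Nussbaum Functions

Each part of Theorem 2 is attained.

**Theorem 3.** In the setting of Theorem 2, the following hold.

(i) Let
$$\mathcal N_*(\nu)=\exp\!\big((1+\nu^2)^{1/4}\cosh(\nu\ln2)\big)\sin(\pi\nu).$$
For every $\gamma<1/2$ and all sufficiently large $\kappa$,
$$M(\kappa)\le\kappa^{\,2-\gamma/(\log_2\ln\kappa)^2}.$$

(ii) Let $1<\lambda\le2$ and $\mathcal N_\lambda(\nu)=\exp(\lambda^\nu+\lambda^{-\nu})\sin(\pi\nu)$. Then
$$p=\frac{\lambda-1}2,\qquad q=1+p+\frac1{4p}.$$

(iii) Let $\mathcal N(\nu)=e^{a(\nu^2+b)^c}\sin(\omega\nu+\phi)$, with $a,\omega>0$, $b\ge0$, $c>1/2$ and $\phi\in\mathbb R$. Put $\beta=1-1/(2c)$ and $G=\pi c\,a^{1/(2c)}/\omega$. Then
$$
\limsup_{\kappa\to\infty}\frac{\ln M^c(\kappa)}{(\ln\kappa)^\beta}=G,\qquad
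\lim_{\kappa\to\infty}\frac{\ln M(\kappa)}{(\ln\kappa)^{1/\beta}}=\frac12(2G)^{-1/\beta}.
$$

*Proof:* See the Appendix.

**Remark 3.** The functions $\mathcal N_*$ and $\mathcal N_\lambda$ belong to the family certified in [1, Theorem 3], and they grow much faster than $e^{a\nu^2}$. A time-varying attack can be survived only once the area of correct sign exceeds the area of wrong sign by a factor of order $\kappa$. At a fixed frequency, a slowly growing function reaches this ratio only after accumulating a very large area of wrong sign. In part (iii), decreasing $c$ improves the order of $M^c$ and worsens that of $M$. Theorem 2(iii) shows that no other function offers a better exchange.

### D. Extension to Other Nussbaum Controllers

The lower bounds on spike size do not depend on the dead zone or on the factor $(1+F)^2$ in (5). Consider any closed-loop differential equation that is locally Lipschitz in its state and in an actuator weight $\eta$, and piecewise continuous in time. Suppose two of its signals satisfy
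$$
\dot z=m(t)\eta\,\mathcal N(F)\zeta+R,\qquad\dot F=z\zeta,\qquad F(0)=0.\tag{19}
$$
Here $m$ has constant sign and bounds $\underline m,\bar m$ as before, and $\zeta,R$ are functions of time and the state. Assume that the damping dominates the uncertainty:
$$
1+|zR|\le Kz\zeta\quad\text{whenever }|z|\ge1,\tag{20}
$$
with $K$ independent of $\eta$.

Fix the initial state. Let $\widetilde M(\kappa)$ be the supremum of $1+|z(t)|$ over time and over the actuator attacks of Definition 2. Set $\widetilde M(\kappa)=\infty$ if one of these attacks causes finite escape.

**Theorem 4.** Assume (19) and (20). Let $\mathcal N$ be an $\mathcal N$-function with $A_\pm(w)/w\to\infty$. If $|z(0)|$ exceeds a threshold depending only on $K,\underline m,\mathcal N$, then Theorem 2(i) holds with $\widetilde M$ in place of $M$. For the functions of Theorem 3(iii),
$$\liminf_{\kappa\to\infty}\frac{\ln\widetilde M(\kappa)}{(\ln\kappa)^{1/\beta}}\ge\frac12(2G)^{-1/\beta}.$$

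*Proof:* Choose $\theta\ge0$ with $Kw\le\theta+\frac12\underline mA_\pm(w)$ for all $w\ge0$. Put $V=z^2/2$ and require $V(0)\ge\theta+3$. Apply (13) with $w=W_\sigma(\ell)$ and $\kappa=4e^\ell\bar m/\underline m$.

As long as the solution exists, $|z|\ge1$ and $F\le w$, (20) gives $\dot F\ge1/K$ and
$$
V\ge V(0)-KF-1+\underline m\,(A_{-\sigma}(F)-1)-\frac{\bar m}\kappa A_\sigma(F)\ge1+\frac{\underline m}4A_{-\sigma}(F).
$$
Thus $|z|$ cannot fall to $1$ before $F$ reaches $w$. Within time $Kw$, either the solution escapes or $F$ reaches $w$. In both cases $\eta$ has a limit at that time, and holding it constant afterwards gives an admissible attack.

Therefore $H(\ell)\le2\ln\widetilde M(\kappa)+O(1)$ with $\ln\kappa=\ell+O(1)$. This is the only property of the closed loop used in the proof of Theorem 2(i). For the last claim, Theorem 3(iii) and Lemma 2(a) give $H(\ell)\sim(\ell/(2G))^{1/\beta}$, and $H$ depends only on $\mathcal N$. ∎

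**Remark 4.** Theorem 4 applies to $z=z_{i2}$ in the unmodified controller of [1], with $F_{i2}(0)=0$ and any $C^2$ member of the family in [1, Theorem 3]. In that controller, $z\zeta\ge z^2\Phi_{i2}$ and $\Phi_{i2}\ge1/4$. A term-by-term comparison of [1, (23)] with [1, (25)] gives $|R|\le K_1\sqrt{\Phi_{i2}}$, where $K_1$ is independent of $\varrho_{ai}$ and $x_i(0)$. So (20) holds with $K=4+2K_1$.

The condition $A_\pm(w)/w\to\infty$ holds because the lobes have equal length and their areas tend to infinity. It is also part of the definition of an enhanced Nussbaum function in [6]. No disturbance is needed for this lower bound.

## V. Example

Table II applies Theorem 3 to the two functions simulated in [1] and to two optimal functions. The entries are asymptotic consequences of the theorem for the controller (4)–(6). The middle column gives the order of the upper envelope of $M^c$, and in the last two rows so does the right column for $M$.

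**Table II. Growth of the spikes as $\kappa\to\infty$**

| $\mathcal N(\nu)$ | Constant attacks | Time-varying attacks |
|---|---|---|
| $e^{0.9(\nu^2+0.001)^{0.7}}\cos0.4\nu$ | $\exp\Theta((\ln\kappa)^{2/7})$ | $\exp\Theta((\ln\kappa)^{7/2})$ |
| $e^{\nu^2}\cos0.4\nu$ | $\exp\Theta((\ln\kappa)^{1/2})$ | $\exp\Theta((\ln\kappa)^{2})$ |
| $\mathcal N_{3/2}$ | $\kappa^{1/4+o(1)}$ | $\kappa^{9/4+o(1)}$ |
| $\mathcal N_2$ | $\kappa^{1/2+o(1)}$ | $\kappa^{2+o(1)}$ |

The two columns rank the functions in opposite orders. The function preferred in [1] is the best of the four under constant attacks and the worst under time-varying attacks. The table does not rank the functions at a fixed moderate $\kappa$, so it is compatible with the simulation in [1].

## VI. Conclusion

For the dead-zone backstepping design studied here, with a sufficiently large initial error, the best worst-case spike exponent over all $\mathcal N$-functions is $2$. A doubly exponential function attains it. Lowering the constant-attack exponent to $p<1/2$ raises the best worst-case exponent to exactly $1+p+1/(4p)$. Subpolynomial spikes under constant attacks force superpolynomial spikes under time-varying ones.

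These results concern the choice of Nussbaum function, and they do not restrict controllers with other update laws, such as funnel controllers [9]. The peak control input, and attacks with a rate limit independent of $\kappa$, are not treated here.

## Appendix: Proof of Theorem 3

In each case $\mathcal N=e^{f(\nu)}\sin(\omega\nu+\phi)$, where $f$ is even, strictly convex, and satisfies $f'(\nu)\to\infty$. Only $\mathcal N_*$ needs a check. Put $\chi(\nu)=(1+\nu^2)^{1/4}$. Then
$$\frac{\chi''}{\chi}=\frac{2-\nu^2}{4(1+\nu^2)^2}\ge-\frac1{48}.$$
Both factors of $f$ increase on $[0,\infty)$, so $f''/f\ge(\ln2)^2-1/48>0$ there.

*Area estimates.* Let $\nu_k=\nu_0+k\pi/\omega$ be the nonnegative zeros of $\mathcal N$. Put $f_k=f(\nu_k)$ and $\Delta_k=f_k-f_{k-1}$. Let $\varsigma_k$ be the sign of $\mathcal N$ on $(\nu_{k-1},\nu_k)$.

For large $k$, consider the interval $[\nu_k-1/f'(\nu_k),\nu_k]$. On it, convexity gives $f\ge f_k-1$, and $|\sin(\omega\nu+\phi)|\ge2\omega(\nu_k-\nu)/\pi$. Hence
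$$
A_{\varsigma_k}(\nu_k)\ge\frac{\omega\,e^{f_k-1}}{\pi f'(\nu_k)^2},\qquad A_{-\varsigma_k}(\nu_k)=A_{-\varsigma_k}(\nu_{k-1})\le1+\nu_{k-1}e^{f_{k-1}}.
$$
In all three cases, $\ln\nu_k$ and $\ln f'(\nu_k)$ are $O(\ln f_k)$. With $\varepsilon_k=C_1\ln f_k$ for a suitable constant $C_1$, we obtain for large $k$
$$
\ln A_{\varsigma_k}(\nu_k)\ge f_k-\varepsilon_k,\qquad\ln A_{-\varsigma_k}(\nu_k)\le f_{k-1}+\varepsilon_k,\qquad\varsigma_kX(\nu_k)\ge\Delta_k-2\varepsilon_k.\tag{A.1}
$$
In cases (i) and (ii), $\varepsilon_k=O(k)$ and $\Delta_k$ grows exponentially. In case (iii), $\varepsilon_k=O(\ln k)$ and $\Delta_k$ has order $k^{2c-1}$. So $\varepsilon_{k+2}=o(\Delta_k)$ in every case. In particular, (A.1) shows that all these functions are $\mathcal N$-functions.

For large $\ell$, let $k$ be the largest index with $\Delta_k-2\varepsilon_k\le\ell$. Then $W_{\varsigma_j}(\ell)\le\nu_j$ for $j=k+1,k+2$, which covers both signs. Thus
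$$
H(\ell)\le f_{k+1}+\varepsilon_{k+2},\qquad\ell\ge\Delta_k-2\varepsilon_k.\tag{A.2}
$$
Similarly, let $n$ be the largest index with $f_n-\varepsilon_n\le\ell+C$. Lemma 2(c), applied at $\nu_{n+1}$ and $\nu_{n+2}$, gives
$$
E^c(\ell)\le\Delta_{n+1}+2\varepsilon_{n+2}+2C,\qquad\ell\ge f_n-\varepsilon_n-C.\tag{A.3}
$$
Both $k$ and $n$ tend to infinity with $\ell$.

*Case (i).* Here $\nu_k=k$ and $f_k=2^{k-1}\chi(k)+o(1)$. So $\Delta_k\sim2^{k-2}\sqrt k$ and $\log_2\Delta_k\sim k$. Since $\chi''(\nu)\sim-\frac14\nu^{-3/2}$,
$$
4\Delta_k-f_{k+1}=-2^k\big[\chi(k+1)-2\chi(k)+\chi(k-1)\big]+o(1)\sim\frac{\Delta_k}{k^2}.
$$
Choose $\gamma_1$ with $\max\{0,2\gamma\}<\gamma_1<1$, and put
$$\Psi(y)=y\Big(4-\frac{\gamma_1}{(\log_2y)^2}\Big).$$
This function is increasing for large $y$. Because $\varepsilon_{k+2}=o(\Delta_k/k^2)$, (A.2) gives
$$H(\ell)\le\Psi(\Delta_k-2\varepsilon_k)\le\Psi(\ell)$$
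for large $\ell$. By Lemma 2(a) and (11), $2\ln M(e^\ell)\le\Psi(\ell)+O(1)$. This proves (i).

*Case (ii).* Here $f_k\sim\lambda^k$, so
$$\frac{f_{k+1}}{\Delta_k}\to\frac{\lambda^2}{\lambda-1},\qquad\frac{\Delta_{n+1}}{f_n}\to\lambda-1.$$
Put $p_0=(\lambda-1)/2$. From (A.2), (A.3), Lemma 2(a) and (11),
$$p\le p_0,\qquad q\le\frac{\lambda^2}{2(\lambda-1)}=1+p_0+\frac1{4p_0}.$$
The function $1+p+1/(4p)$ is strictly decreasing on $(0,1/2]$. So Theorem 2(ii) forces equality in both bounds.

*Case (iii).* Here $f_{k+1}\sim f_k\sim a\nu_k^{2c}$, and
$$\Delta_{k+1}\sim\Delta_k\sim\frac{2\pi ac}{\omega}\nu_k^{2c-1}\sim2Gf_k^\beta .$$
Thus (A.3) and (A.2) give
$$
\limsup_{\ell\to\infty}\frac{E^c(\ell)}{\ell^\beta}\le2G,\qquad\limsup_{\ell\to\infty}\frac{H(\ell)}{\ell^{1/\beta}}\le(2G)^{-1/\beta}.
$$
By Lemma 2(a) and (11), these are the two upper bounds claimed. Theorem 2(iii) supplies the matching lower bound for $M$. If the upper limit for $M^c$ were smaller than $G$, Theorem 2(iii) would contradict the upper bound for $M$. ∎
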